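# Matroid Constrained Robust Submodular Partitioning into Many Blocks: the Ratio 1 − 1/e up to One Element

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek $m$ disjoint independent sets of a matroid that maximize the smallest value of a monotone submodular function. Wang, Zhou, Lavania and Bilmes proved the ratio $(1-e^{-1})/5\approx0.126$. For fixed $\epsilon>0$ and $m\ge m_0(\epsilon)$, we give a randomized polynomial-time algorithm in which every block has value at least $(1-e^{-1}-\epsilon)OPT$ minus the largest singleton value. All but $\epsilon m$ blocks reach $(1-e^{-1}-\epsilon)OPT$ with no additive loss. The constant $1-e^{-1}$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every $m\ge2$ we also obtain the ratio $0.517-\epsilon$ when all singleton values are at most $\epsilon^3OPT/1500$. With no assumption on the instance we obtain $0.387-\epsilon$.

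## Introduction

Let $f:2^V\to\mathbb R_{\ge0}$ be normalized, monotone and submodular, and let $\mathcal M$ be a matroid on $V$, with $|V|=n$. Both are given by oracles. The matroid constrained robust partition problem is

$$OPT=\max_{\pi\in\Pi(V,m,\mathcal M)}\ \min_{A\in\pi}f(A),\tag{1}$$

where $\Pi(V,m,\mathcal M)$ consists of all families of $m$ pairwise disjoint independent sets. As in the algorithms of [1], elements may stay unassigned. Write $\alpha=1-e^{-1}$ and $\Delta=\max_v f(v)$.

Theorem 2 of [1] gives the ratio $\alpha/5$ for Eq. (1). We improve it as follows. All algorithms are randomized and run in polynomial time for fixed $\epsilon$.

1. **Many blocks (Theorem 1, Corollary 1).** For $m\ge m_0(\epsilon)$, every block gets $(\alpha-2\epsilon)OPT-\alpha\Delta$, and at least $(1-\epsilon)m$ blocks get $(\alpha-2\epsilon)OPT$. Singletons may be large. Moreover, every block gets $(\alpha-3\epsilon)OPT$ if just $\epsilon m$ blocks of an optimal partition keep value $(1-\epsilon)OPT$ after any single deletion.
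2. **No large singletons (Theorem 2).** If $\Delta\le\epsilon^3OPT/1500$, then for every $m\ge2$ we obtain the ratio $\rho_m-\epsilon$, where $\rho_m>0.517$ and $\rho_m\to\alpha$.
3. **All instances (Theorem 3).** We obtain the ratio $\frac{e-1}{2e-1}-\epsilon>0.387-\epsilon$.

The first result is the main one, and its constant $\alpha$ is tight (Lemma 9). We do not prove the ratio $\alpha-\epsilon$ for every block of every instance. Our $m_0(\epsilon)$ and the exponent of the running time are very large.

**Earlier work.** Without constraints, Ben Uziahu and Feige [3] obtained $10/27$ and Boehmer [2] obtained $2/5$. Under matroid constraints, [2] estimates $OPT$ but does not construct a partition. To our knowledge, $\alpha/5$ is the best published ratio for constructing one. A large number of parts is also known to help for additive maximin shares [4] and for matroid intersection coloring [5].

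Our single-block chain is a variant of the Poisson swap process of Ganz Rozenman, Kulik, Schwartz and Singh [6], and its analysis follows their interpolation argument (see also [7]). Cutting exchange paths into short pieces goes back to [8, 9]. We also borrow configuration LPs [10], partial enumeration [11], and the singleton removal step used in [1]. The new ingredients are a coupling that keeps many chains disjoint, and configurations called boxes that this coupling can round even when elements are large.

**Conventions and tools.** We delete loops and assume $OPT>0$. A capital letter denotes the multilinear extension of the corresponding set function, and $P(\mathcal M)$ is the matroid polytope. For a target $\tau>0$ we write $f_\tau=\min(f/\tau,1)$.

If $s$ is the $m$-th largest singleton value, then $s\le OPT\le ns$. Hence $O(\epsilon^{-1}\log n)$ guesses include some $\tau\in[OPT/(1+\epsilon),OPT]$. Outputs can be checked, so a constant success probability can be amplified by repetition.

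**Fact 1 (Continuous Greedy [12, 13]).** *Let $g_1,\dots,g_d$ be monotone submodular with values in $[0,1]$. Let $Q$ be a down-closed polytope in the unit cube with a separation oracle, and let $c\in(0,1]$. Suppose a random set $O$ has marginal vector $x^*\in Q$ and always satisfies $g_i(O)=1$ for all $i$. Then in time polynomial in the input and $1/\xi$ we find, with high probability, $x\in Q$ such that*
$$G_i(1-e^{-cx})\ge1-e^{-c}-\xi\qquad\text{for all }i.$$

The exponential is coordinatewise. This form follows from the usual proof. The function $\Phi_i(x)=G_i(1-e^{-cx})$ has $\partial_v\Phi_i=c\,\mathbb E g_i(v\mid R)$, where $R$ is the independent sample from $1-e^{-cx}$. Thus $\langle\nabla\Phi_i,x^*\rangle\ge c(1-\Phi_i)$, and one moves for unit time along directions in $Q$ that satisfy these $d$ inequalities.

**Fact 2 (Multiplicative Weights [14]).** *Suppose that for each $p\ge0$ with $p(V)=m$, an oracle returns $u\in[0,2m]^V$ with $p\cdot u\le(1-\kappa)m$. Then $\mathrm{poly}(m,1/\kappa,\log n)$ calls yield answers whose average is at most $1$ in every coordinate.*

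**Fact 3 (Erdős [15]).** *For all $h,q$ and $\xi>0$, if $t$ is large enough, every subset of $[t]^h$ of density at least $\xi$ contains a product of $h$ sets of size $q$.*

## A Proofs for Exchange Based Rounding

We first round one fractional block, and then run many such roundings together. We use the convention $A-\bot=A$.

**Lemma 1 (Fractional Exchange).** *Let $y\in P(\mathcal M)$ and let $A$ be independent. We can compute weights $\pi_A(v,a)\ge0$, for $v\notin A$ and $a\in A\cup\{\bot\}$, that are positive only when $A-a+v$ is independent, such that*
$$\sum_a\pi_A(v,a)=y_v\quad(v\notin A),\qquad\sum_v\pi_A(v,a)\le1-y_a\quad(a\in A).$$

*Proof.* Write $y$ as a convex combination of independent sets $I$. Send $v\in I\setminus A$ to $\bot$ if $A+v$ is independent.

For a set $X$ of the remaining elements of $I\setminus A$, let $N(X)$ consist of the elements of $A\setminus I$ on their fundamental circuits. The independent set $X\cup(A\cap I)$ is spanned by $N(X)\cup(A\cap I)$, so $|X|\le|N(X)|$. Hall's theorem matches these elements into $A\setminus I$ by feasible exchanges. Averaging over $I$ gives the weights. □

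Fix a deterministic rule for these weights, and a vector $\beta\ge0$. The **exchange chain** of $(\mathcal M,y,\beta)$ is a continuous-time Markov chain that starts at $\emptyset$. From $A$ it makes two kinds of moves:

- it moves to $A-a+v$ at rate $\pi_A(v,a)$;
- it deletes $a\in A$ at rate $1+\beta_a-y_a-\sum_v\pi_A(v,a)$.

Thus $v\notin A$ enters at total rate $y_v$, and $a\in A$ leaves at total rate $1+\beta_a-y_a$. For a direct sum of matroids we choose the weights separately in each summand, so the summands evolve independently. For a time $T$, define

$$z_v=\bigl(1-e^{-(1+\beta_v)T}\bigr)\frac{y_v}{1+\beta_v}.\tag{2}$$

**Lemma 2 (Dominance and Lower Tail).** *Let $A_T$ be the state at time $T$.*

*(a) Every submodular $g$ satisfies $\mathbb Eg(A_T)\ge G(z)$. In particular, $\Pr[v\in A_T]=z_v$.*

*(b) If $g$ is also monotone, takes values in $[0,1]$, and has marginals at most $\gamma$, then $\Pr[g(A_T)<G(z)-d]\le\gamma/d^2$ for all $d>0$.*

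*Proof.* (a) Put $\lambda_v=1+\beta_v$ and $s_v=e^{-\lambda_v(T-t)}$. For a state $A$ at time $t$, let
$$x_v=s_v\mathbf 1_A(v)+(1-s_v)y_v/\lambda_v.$$
With $A$ fixed, the time derivative of $G(x)$ is $\sum_vs_v(\lambda_v\mathbf 1_A(v)-y_v)\partial_vG$.

An exchange $A\to A-a+v$ with $a\ne\bot$ changes $G(x)$ by
$$s_v\partial_vG-s_a\partial_aG-s_vs_a\partial_v\partial_aG\ \ge\ s_v\partial_vG-s_a\partial_aG.$$
Pure insertions and deletions change it by exactly the corresponding linear term. The jumps therefore contribute a drift of at least
$$\sum_{v\notin A}y_vs_v\partial_vG-\sum_{a\in A}(\lambda_a-y_a)s_a\partial_aG,$$
which is the negative of the time derivative. So $\mathbb EG(x)$ is nondecreasing in $t$.

We have $x=z$ at time $0$ and $x=\mathbf 1_{A_T}$ at time $T$, which proves the inequality. Applying it to $g(A)=\pm\mathbf 1_A(v)$ gives the marginals.

(b) Sample $R$ independently from $z$. The Efron–Stein inequality and submodularity give
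$$\operatorname{Var}g(R)\le\mathbb E\sum_{v\in R}g(v\mid R-v)^2\le\gamma\,\mathbb Eg(R)\le\gamma.$$
Apply (a) to the submodular function $\min(g,G(z)-d/2)$. Since $(x-d/2)_+\le x^2/(2d)$, we get
$$\mathbb E\bigl(G(z)-d/2-g(A_T)\bigr)_+\le\mathbb E\bigl(G(z)-d/2-g(R)\bigr)_+\le\gamma/(2d).$$
Markov's inequality finishes the proof. □

**Lemma 3 (Disjoint Coupling).** *Let $y^j\in P(\mathcal M_j)$ for $j\in[N]$, with $\sum_jy^j\le\mathbf 1$. Let $L\ge1$ be an integer, and suppose that for all $j$ and $a$,*

$$\beta^j_a\ \ge\ \frac1L\sum_{k\ne j}y^k_a+\frac{L-1}2\max_{k\ne j}y^k_a.\tag{3}$$

*Then the exchange chains of $(\mathcal M_j,y^j,\beta^j)$ can be coupled so that their states are always pairwise disjoint. For fixed $L$, the coupling can be simulated in expected time polynomial in $n$, $N$, $T$ and $\max\beta^j_a$.*

*Proof.* Fix disjoint states $A_1,\dots,A_N$, with exchange weights $\pi_1,\dots,\pi_N$. We describe the transitions out of this joint state.

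A *step* $(k,v,a)$ inserts $v\notin A_k$ into block $k$ and ejects $a\in A_k\cup\{\bot\}$. For $a\in A_j$, put
$$\mu_a=\frac{\sum_v\pi_j(v,a)}{1-y^j_a}\in[0,1].$$
Set $\mu_a=0$ if $y_a^j=1$ or if $a$ is unassigned.

*Walks.* A walk is a sequence of steps with consecutive labels in $[L]$. We launch walks at step $(k,v,a)$ as follows:

- with label $1$, at rate $\pi_k(v,a)/L$;
- with each label $i\ge2$, at rate $(1-\mu_v)\pi_k(v,a)/L$.

After a step $(j,v,a)$ with $a\ne\bot$ and label below $L$, the walk continues with $(k,a,b)$, where $k\ne j$, with probability $\pi_k(a,b)/(1-y_a^j)$. These probabilities sum to at most $1$, and the walk stops with the remaining probability. In all other cases it stops.

By induction on the label, each step $(k,a,b)$ is visited with each label at rate exactly $\pi_k(a,b)/L$. Indeed, for a label $i\ge2$, continuations supply the fraction $\mu_a$ of this rate and launches supply the rest.

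*Transitions.* Cut each walk into segments. A segment *touches* the blocks of its steps, together with the current owner, if any, of the first element it inserts. Scanning the walk, we start a new segment whenever the block of the next step is already touched by the current segment.

Each segment becomes a separate transition, with the rate of its walk. The transition removes the first inserted element from its owner and performs the steps of the segment.

The touched blocks are distinct, so each undergoes one deletion or one feasible step. The inserted elements are distinct, and each either was unassigned or leaves its owner in the same transition. Hence disjointness is preserved.

*Rates seen by block $j$.* Summing over labels, block $j$ performs the step $(j,v,a)$ at rate exactly $\pi_j(v,a)$. It also loses $a\in A_j$ whenever a segment begins by inserting $a$ elsewhere. Put
$$Y=\sum_{k\ne j}y_a^k\le1-y_a^j,\qquad\eta=\max_{k\ne j}y_a^k.$$
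Such segments arise from launches at rate at most $Y/L+(1-\mu_a)(1-y_a^j)$.

They also arise from cuts. Steps with label $i<L$ eject $a$ at rate $\mu_a(1-y_a^j)/L$. At such a step, the current segment touches at most $i$ blocks besides $j$. A cut therefore follows with probability at most $i\eta/(1-y_a^j)$. Summing over $i$, cuts contribute rate at most $(L-1)\eta/2$.

Adding the ejection rate $\mu_a(1-y_a^j)$, we see that $a$ leaves at total rate at most
$$1-y_a^j+Y/L+(L-1)\eta/2\ \le\ 1-y_a^j+\beta_a^j.$$
Add plain deletions of $a$ to make this an equality. The transition rates of coordinate $j$ now depend only on $A_j$ and are those of its exchange chain. There are $(Nn)^{O(L)}$ walks, so all rates can be computed. □

## B Proofs for Box Based Algorithm

Fix $\epsilon\in(0,1/10]$ and set

$$\xi=\epsilon^5/5000,\qquad K=\lceil e^{1/\xi}\rceil,\qquad L=\lceil5K/\xi^2\rceil,\qquad q=L^2.$$

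Lemma 3 loses little when all fractional entries are small, and Lemma 2(b) needs small marginals. We therefore describe a block by a few classes of interchangeable large elements, together with a fractional part whose marginals are capped.

**Definition (Box).** A *$\tau$-box* $B$ consists of $h<K$ disjoint classes $C_1,\dots,C_h\subseteq V$ of size $q$, and a vector $y\in P(\mathcal M)$ with entries at most $1/q$ that vanishes on the classes. A *transversal* $S$ takes one element from each class. With $\gamma=\xi/(h+1)$, define, for sets $A$ that avoid the classes,

$$g_S(A)=\min_{D\subseteq A}\bigl\{f_\tau(S\cup(A\setminus D))+\gamma|D|\bigr\}.\tag{4}$$

We require that every transversal $S$ be independent and satisfy $G_S(y)\ge\alpha-5\xi$. The *load* of the box is $x(B)=y+\frac1q\sum_k\mathbf 1_{C_k}$. The case $h=0$ is allowed, and then $\emptyset$ is the only transversal.

Eq. (4) is the convolution of a monotone submodular function with a nonnegative modular function [16]. So $g_S$ is monotone and submodular, and it can be evaluated by submodular minimization. Its marginals are at most $\gamma$, and $0\le g_S(A)\le f_\tau(S\cup A)$.

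### B.1 Proof for Finding a Box

**Lemma 4 (Short Head).** *For any $\xi>0$, every set $O$ has a subset $S$, called its head, with $|S|<\lceil e^{1/\xi}\rceil$ and $f_\tau(v\mid S)\le\xi/(|S|+1)$ for all $v\in O$.*

*Proof.* Order $O$ greedily, with gains $d_1\ge d_2\ge\cdots$, padded with zeros. The gains sum to at most $1$, whereas $\sum_{k\le\lceil e^{1/\xi}\rceil}\xi/k>1$. Take the first $k$ with $d_k\le\xi/k$, and let $S$ be the first $k-1$ elements. □

**Lemma 5 (Independent Transversals).** *Consider an array of distinct elements with $h$ columns whose rows are independent sets, and let $\theta\in(0,1)$. We can keep at least a $\theta^{h^2}$ fraction of the rows so that a uniformly random transversal of the columns is independent with probability at least $1-2^h\theta$.*

*Proof.* Let $X_1,\dots,X_h$ be the current columns and let $r$ be the rank function. Suppose a flat of rank below $h$ contains at least a $\theta$ fraction of some $X_k$, but not all of it. Then keep only the rows whose $k$-th entry lies in this flat. This lowers $\min(h,r(X_k))$, so it happens at most $h^2$ times. Afterwards, each flat of rank below $h$ contains either all of a given column or less than a $\theta$ fraction of it.

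Draw $v_k\in X_k$ in order, and put $E_k=\{v_1,\dots,v_k\}$ and $X_J=\bigcup_{i\in J}X_i$. We maintain Rado's condition

$$r(E_k\cup X_J)\ge k+|J|\qquad\text{for all }J\subseteq\{k+1,\dots,h\}.\tag{5}$$

Any row shows that Eq. (5) holds for $k=0$. Suppose it holds for $k-1$. It can fail for $k$ and a set $J$ only if the closure of $E_{k-1}\cup X_J$ has rank exactly $k-1+|J|<h$ and contains $v_k$. This flat does not contain all of $X_k$, by the condition for $J\cup\{k\}$. So it contains $v_k$ with probability below $\theta$.

There are fewer than $2^h$ pairs $(k,J)$. For $k=h$, Eq. (5) says that $E_h$ is independent. □

**Lemma 6 (Cheap Box).** *There is a constant $N_0=N_0(\epsilon)$ with the following property. Let $p\ge0$ be prices and let $b,\tau>0$. Suppose there are $N_0$ disjoint independent sets $O_i$ with $f(O_i)\ge\tau$ and $p(O_i)\le b$. Then in polynomial time we find, with high probability, a $\tau$-box $B$ with $p\cdot x(B)\le(1+\xi)b$.*

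*Proof.* We show that a suitable array of constant size exists. The algorithm finds it by enumeration.

*Choosing the array.* Give each $O_i$ an ordered head $S_i$ by Lemma 4. Its *type* records $|S_i|$ and the prices of its entries, rounded up to multiples of $\xi b/K$. There are at most $K(K/\xi+2)^K$ types.

Keep the most frequent type, say of size $h$, and apply Lemma 5 to its heads with $\theta=\xi2^{-K}$. For a large enough constant $N_0$, this leaves $t$ rows, where $q\le t\le N_0$ and $t$ is large enough for Fact 3. A random transversal of the columns is independent with probability at least $1-\xi$. Let $Z$ be the set of entries of the array.

*Choosing the fractional part.* With $\gamma=\xi/(h+1)$, define
$$\hat f(X)=\min_{D\subseteq X\setminus Z}\bigl\{f_\tau(X\setminus D)+\gamma|D|\bigr\}.$$
This is the convolution of $f_\tau$ with the weights $1$ on $Z$ and $\gamma$ elsewhere, so it is monotone and submodular.

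For each remaining row, every element of $O_i\setminus Z=O_i\setminus S_i$ has marginal at most $\gamma$ over $S_i$. Hence $\hat f(O_i)=1$. Also, $\hat f(S\cup A)=g_S(A)$ whenever $S$ is a transversal and $A\cap Z=\emptyset$.

Let $Q$ consist of the vectors $u+y$, where $u\in[0,1/t]^Z$, the vector $y$ vanishes on $Z$, and
$$y\in P(\mathcal M),\qquad y\le1/q,\qquad p\cdot y\le b-p(Z)/t.$$
The average of the $t$ vectors $\mathbf 1_{O_i}$ lies in $Q$. Fact 1 with $c=1$, followed by monotonicity, gives such a vector $y$ with $\hat F(\mathbf 1_Z/t+y)\ge\alpha-\xi$.

Now apply randomized pipage rounding within each column, independently across columns. This produces a uniform transversal $S$. It does not decrease $\hat F$ in expectation, because $\hat F$ is convex along the directions $\mathbf 1_v-\mathbf 1_{v'}$. Thus
$$\mathbb E_SG_S(y)\ge\alpha-\xi.$$

*Choosing the classes.* Since $G_S\le1$, at least a $2\xi$ fraction of the transversals satisfy $G_S(y)\ge\alpha-3\xi$. At least a $\xi$ fraction satisfy this and are also independent. Fact 3 gives subsets $C_k$ of the columns, each of size $q$, all of whose transversals have both properties.

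Prices within a column differ by at most $\xi b/K$. So the resulting box costs at most
$$p(Z)/t+\xi b+p\cdot y\le(1+\xi)b.$$

*The algorithm.* Enumerate all $n^{O(KN_0)}$ arrays. For each one, run continuous greedy and try all choices of classes. Test the cost and the independence of the transversals, and estimate each $G_S(y)$ to within $\xi$. Accept if the tests pass and all estimates are at least $\alpha-4\xi$. With high probability, the candidate above is accepted and every accepted candidate is a $\tau$-box. □

### B.2 Proof for Rounding the Boxes

**Lemma 7 (Box Rounding).** *Let $B_1,\dots,B_N$ be independent random boxes, where $B_j$ is a $\tau_j$-box and $\sum_j\mathbb Ex(B_j)\le\mathbf 1$. In expected polynomial time we obtain disjoint independent sets $A_1,\dots,A_N$ with*
$$\Pr\bigl[f(A_j)<(\alpha-3\epsilon/4)\tau_j\bigr]\le6\xi/\epsilon^2\qquad\text{for every }j.$$

*Proof.* Sample the boxes. Put $\ell=\sum_jx(B_j)$ and $y^j_v=x_v(B_j)/\max(1,\ell_v)$. Let $\mathcal M_j$ be the direct sum of a rank-one uniform matroid on each class of $B_j$ and the restriction of $\mathcal M$ to the other elements. Then $y^j\in P(\mathcal M_j)$ and $\sum_jy^j\le\mathbf 1$.

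All entries are at most $1/L^2$, so the constant $\beta=3/(2L)$ satisfies Eq. (3). Run the coupling until time $T=\ln L$.

Fix $j$ and condition on $B_j$, whose classes and fractional part we denote by $C_1,\dots,C_h$ and $y$. The vector in Eq. (2) has entries $c_vx_v(B_j)$, where
$$c_v=\frac{1-e^{-(1+\beta)T}}{(1+\beta)\max(1,\ell_v)}\le1.$$
The load of the other boxes on $v$ has mean at most $1$ and variance at most $1/q$. Hence $\mathbb E(\ell_v-1)_+\le1/q+1/\sqrt q\le2/L$, and

$$\mathbb E(1-c_v)\le5/L\le\xi^2/K.\tag{6}$$

Let $S$ be the part of the final state inside the classes, and let $A$ be the rest. Given all the boxes, $A$ and the individual classes evolve independently. Write $cy$ for the coordinatewise product. We bound three bad events.

*Some class is empty.* Given all the boxes, $C_k$ is occupied with probability $\sum_{v\in C_k}c_v/q$. By Eq. (6), some class is empty with probability at most $\xi^2$.

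*$S$ is a transversal and $G_S(cy)<G_S(y)-\xi$.* Fix a transversal $S'$ and an order on $V$. Sample $R$ independently from $y$, and put $w_v=y_v\mathbb Eg_{S'}(v\mid R_{<v})$, where $R_{<v}$ is the part of $R$ preceding $v$. These weights depend only on $B_j$ and $S'$, and they sum to at most $1$. By submodularity,
$$0\le G_{S'}(y)-G_{S'}(cy)\le\sum_v(1-c_v)w_v.$$
By Eq. (6) and Markov's inequality, this difference exceeds $\xi$ with probability at most $\xi$. Given all the boxes, $\Pr[S=S']\le q^{-h}$. Summing over the $q^h$ transversals bounds the probability of this event by $\xi$.

*$S$ is a transversal and $g_S(A)<G_S(cy)-\epsilon/2$.* Given the boxes, $A$ is independent of $S$. Lemma 2(b) bounds the probability of this event by $4\xi/\epsilon^2$.

The three probabilities sum to at most $6\xi/\epsilon^2$. If none of the events occurs, both $S$ and $A$ are independent in $\mathcal M$. Extend $S$ to a maximal independent subset $A_j$ of $S\cup A$. This discards at most $h$ elements of $A$, so
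$$f_{\tau_j}(A_j)\ge g_S(A)-h\gamma\ge\alpha-7\xi-\epsilon/2\ge\alpha-3\epsilon/4.$$
If some class is empty, return $A_j=\emptyset$. □

### B.3 Proof for the Many Blocks Case

Lemma 7 lets a small fraction of the blocks fail. To compensate, we pack more than $m$ boxes, and the next lemma makes room for them. Call a set $O$ *$\sigma$-stable* if $f(O-v)\ge\sigma$ for every $v\in O$.

**Lemma 8 (Price Saving).** *Let $O_1,\dots,O_m$ be disjoint independent sets of value at least $\tau$, at least $\epsilon m$ of which are $\sigma$-stable, where $0<\sigma\le\tau$. For all prices $p\ge0$ with $p(V)=m$, there is a family of at least $\epsilon m$ disjoint independent sets, each of value at least $(1-\epsilon/4)\sigma$, with average price at most $1-\epsilon^2/18$.*

*Proof.* If the stable sets have total price below $\epsilon m/2$, they form such a family. Assume otherwise.

Order a stable set $O$, and give each element a weight equal to its $f_\tau$-marginal over its predecessors. The weights sum to $1$, and deleting a subset lowers $f_\tau$ by at most its weight.

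Make each element of weight above $\epsilon/8$ a part by itself. Group the other elements into parts of weight in $(\epsilon/8,\epsilon/4]$, with at most one lighter part. There are at most $9/\epsilon$ parts. Deleting any one part leaves value at least $(1-\epsilon/4)\sigma$: for a singleton this follows from stability, and for a group it follows from the weight bound.

Delete the most expensive part of every stable set. This saves at least $(\epsilon/9)(\epsilon m/2)$ in total, so the resulting $m$ sets have average price at most $1-\epsilon^2/18$. □

**Algorithm 1: Matroid Box Packing**

**input:** $f$, $\mathcal M$, $m$, $\epsilon$, and targets $\tau>0$ and $\sigma\in[0,\tau]$

1. Let $\kappa=\epsilon^3/100$, $N^+=\lceil(1-\epsilon/2)m\rceil$ and $N^-=\lceil(\epsilon/2+\kappa)m\rceil$.
2. Run Fact 2 with the following oracle for prices $p$.
   - Use Lemma 6 with $b=1+\xi$ to find a $\tau$-box $B^+$.
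   - Use Lemma 6 with $b=(1+\xi)(1-\epsilon^2/18)$ to find a $(1-\epsilon/4)\sigma$-box $B^-$. If $\sigma=0$, use an empty dummy box instead.
   - Answer $N^+x(B^+)+N^-x(B^-)$.
3. Independently sample $N^+$ boxes uniformly from the list of boxes $B^+$, and $N^-$ from the list of boxes $B^-$.
4. Round them by Lemma 7, with dummy boxes giving empty blocks.
5. **return** the $m$ blocks of largest value.

Combining Lemmas 6–8 gives the main theorem.

**Theorem 1 (Matroid Constrained Box Packing).** *For every $\epsilon\in(0,1/10]$ there is $m_0(\epsilon)$ such that the following holds for $m\ge m_0(\epsilon)$. Suppose there are $m$ disjoint independent sets of value at least $\tau$, at least $\epsilon m$ of which are $\sigma$-stable. Then, with probability at least $1/2$, Alg. 1 returns $m$ disjoint independent sets such that*

- *every set has value at least $(1-e^{-1}-\epsilon)\sigma$;*
- *at least $(1-\epsilon)m$ sets have value at least $(1-e^{-1}-\epsilon)\tau$.*

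*For fixed $\epsilon$, the expected running time is polynomial.*

*Proof.* Take $m_0\ge\max\{2N_0/(\xi\epsilon),\,1000/\epsilon^3\}$.

Consider a family of at least $\epsilon m$ sets with average price at most $b'$. By Markov's inequality, at least $\xi\epsilon m/2\ge N_0$ of them have price at most $(1+\xi)b'$. Apply this to the given sets with $b'=1$, and to the family of Lemma 8 with $b'=1-\epsilon^2/18$. It shows that both calls to Lemma 6 satisfy its hypothesis.

Each oracle answer therefore has price at most
$$(1+\xi)^2\bigl(N^++(1-\epsilon^2/18)N^-\bigr)\le(1+\xi)^2\bigl(m(1+\kappa-\epsilon^3/36)+2\bigr)\le(1-\kappa)m.$$
Also $(1+\kappa)m\le N^++N^-\le2m$, so Fact 2 applies. We make the total error probability of the calls to Lemma 6 at most $1/4$. When there is no error, the boxes in line 3 have total expected load at most $\mathbf 1$.

By Lemma 7, the expected number of blocks that miss its bound is at most $12m\xi/\epsilon^2\le\kappa m/4$. With probability at least $3/4$, at most $\kappa m$ blocks miss it. In that case, at least $m$ blocks have value at least
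$$(\alpha-3\epsilon/4)(1-\epsilon/4)\sigma\ge(\alpha-\epsilon)\sigma.$$
Moreover, at least $N^+-\kappa m\ge(1-\epsilon)m$ blocks have value at least $(\alpha-\epsilon)\tau$. The $m$ most valuable blocks satisfy both claims. □

**Corollary 1 (Optimal Ratio up to One Element).** *For fixed $\epsilon\in(0,1/10]$ and $m\ge m_0(\epsilon)$, each of the following can be achieved in randomized polynomial time.*

*(i) Every block has value at least $(\alpha-2\epsilon)OPT-\alpha\Delta$, and at least $(1-\epsilon)m$ blocks have value at least $(\alpha-2\epsilon)OPT$.*

*(ii) Given $\delta\in[0,1)$, if some optimal partition has at least $\epsilon m$ blocks that are $(1-\delta)OPT$-stable, then every block has value at least $(\alpha-2\epsilon)(1-\delta)OPT$.*

*Proof.* Run Alg. 1 for each guess $\tau$, with $\sigma=(\tau-\Delta)_+$ for (i) and $\sigma=(1-\delta)\tau$ for (ii). The hypothesis of Theorem 1 holds whenever $\tau\le OPT$. Return the output for the largest $\tau$ at which both conclusions of the theorem hold. With high probability this $\tau$ is at least $OPT/(1+\epsilon)$, which gives the bounds. □

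For comparison, Lemma 7 of [1] assumes $\Delta\le(\alpha/5)OPT$ and proves the ratio $0.126$. Under that assumption and $m\ge m_0(\epsilon)$, part (i) gives $0.552-2\epsilon$ for every block.

**Lemma 9 (Tightness of Corollary 1).** *Fix $m\ge1$ and $\delta,\delta'>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds even one independent set of value $(\alpha+\delta)OPT$. This holds for partition matroids with $\Delta\le\delta'OPT$.*

*Proof.* Take $t=\lceil1/\delta'\rceil$ disjoint copies of a Max $k$-Coverage instance with optimum $W$, and replicate every set $m$ times. Let $f$ be the total coverage, and allow each block $k$ sets from each copy.

Then $OPT=tW$ and $\Delta\le W$. An independent set of value $(\alpha+\delta)OPT$ covers at least $(\alpha+\delta)W$ in some copy. Achieving this is NP-hard [17]. □

## C Proofs for an Arbitrary Number of Blocks

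### C.1 Proof for the Case of No Large Singletons

For $m\ge2$, define

$$b_m=\min_{L\in\mathbb Z_{\ge1}}\Bigl(\frac{m-1}L+\frac{L-1}2\Bigr),\qquad\rho_m=1-\Bigl(1-\frac1{m+b_m}\Bigr)^m.$$

We have $1\le b_m\le\sqrt{2m}$ and $\rho_m\ge1-e^{-m/(m+b_m)}$, so $\rho_m\to\alpha$. For $m\ge11$, the choice $L=4$ gives $\rho_m\ge1-e^{-11/15}>0.519$. The remaining values, rounded down, are:

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $b_m$ | 1 | 3/2 | 2 | 7/3 | 8/3 | 3 | 13/4 | 7/2 | 15/4 |
| $\rho_m$ | .555 | .529 | .517 | .519 | .520 | .521 | .525 | .527 | .530 |

**Theorem 2 (No Large Singletons).** *Fix $\epsilon\in(0,1/10]$. For every $m\ge2$, if $\Delta\le\epsilon^3OPT/1500$, then Eq. (1) has a randomized polynomial-time $(\rho_m-\epsilon)$-approximation.*

*Proof.* Put $\delta=\epsilon/7$ and guess $\tau\in[(1-\delta)OPT,OPT]$. The marginals of $f_\tau$ are at most $\delta^3/4$.

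Let $b=b_m$, $\phi(w)=w/(1+bw)$ and $c=-m\ln(1-\phi(1/m))$. Then $c\le1$ and $\rho_m=1-e^{-c}$. Since $b\ge1$, the function $-\ln(1-\phi(w))$ is concave. Hence $\phi(w)\ge1-e^{-cw}$ on $[0,1/m]$.

Apply Fact 1 with a uniformly random optimal block. It gives $w\in P(\mathcal M)\cap[0,1/m]^V$ with $F_\tau(\phi(w))\ge\rho_m-\delta$.

Let $L$ be the smaller of $\lceil1/\delta\rceil$ and a minimizer in the definition of $b_m$. Then $(m-1)/L+(L-1)/2\le b+\delta m$. Apply Lemma 3 to $N=\lfloor(1+\delta)m\rfloor$ blocks, each with $y=(m/N)w$ and
$$\beta_v=y_v\Bigl(\frac{N-1}L+\frac{L-1}2\Bigr)\le bw_v+2\delta.$$
For $T=\ln(1/\delta)$, Eq. (2) gives $z\ge(1-4\delta)\phi(w)$. Concavity along rays gives $F_\tau(z)\ge\rho_m-5\delta$.

By Lemma 2(b), a block has $f_\tau$-value below $\rho_m-6\delta$ with probability at most $\delta/4$. Fewer than $m$ blocks succeed only if at least $N-m+1>\delta m$ blocks fail. This has probability at most $1/2$ by Markov's inequality. Finally, $(\rho_m-6\delta)\tau\ge(\rho_m-\epsilon)OPT$. □

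### C.2 Proof for the General Case

**Theorem 3 (All Instances).** *For fixed $\epsilon\in(0,1/10]$ and every $m$, Eq. (1) has a randomized polynomial-time $(\rho-2\epsilon)$-approximation, where $\rho=\frac{\alpha}{1+\alpha}=\frac{e-1}{2e-1}>0.387$.*

*Proof.* Guess $\tau\in[OPT/(1+\epsilon),OPT]$. Give each singleton of value at least $\rho\tau$ its own block, stopping if all blocks are filled. Each removed element meets at most one optimal block. So, if $m'$ blocks remain, there are still $m'$ disjoint independent sets $O_j$ of value at least $\tau$. All of them are $(1-\rho)\tau$-stable.

If $m'\ge m_0(\epsilon)$, Theorem 1 gives every remaining block value at least $(\alpha-\epsilon)(1-\rho)\tau\ge(\rho-\epsilon)\tau$.

Otherwise, put $\xi'=10^{-6}/m_0$ and enumerate the heads $S_j\subseteq O_j$ of Lemma 4 for $\xi'$. Let $V_j$ consist of the remaining elements $v$ outside all heads with $f_\tau(v\mid S_j)\le\xi'$. On $V_j$, let $\mathcal M_j$ be the restriction of $\mathcal M/S_j$, and let $g_j(A)=f_\tau(S_j\cup A)$.

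The polytope
$$\Bigl\{(y^j)_j:\ y^j\in P(\mathcal M_j),\ \sum_jy^j\le\mathbf 1\Bigr\}$$
contains the indicator of $(O_j\setminus S_j)_j$. Fact 1 with $c=1/2$ gives a point of it with $G_j(y^j/2)\ge1-e^{-1/2}-\xi'$ for all $j$.

Apply Lemma 3 with $L=1$, $\beta\equiv1$ and $T=\ln(1/\xi')$. The vectors of Eq. (2) satisfy $G_j(z^j)\ge1-e^{-1/2}-2\xi'>0.393$. By Lemma 2(b) with $d=0.004$ and a union bound, with probability at least $15/16$ every block, together with its head, has value at least $0.389\tau>\rho\tau$. □

**What remains open.** Removing the term $\alpha\Delta$ from Corollary 1(i) would settle Eq. (1) for every $m$. Indeed, add $m_0$ blocks and $m_0$ unconstrained elements, each of additive value $f(V)$. This leaves $OPT$ unchanged, and at least $m$ blocks of any solution avoid the new elements. The worst-case ratio over all instances therefore remains undetermined here, between the bound of Theorem 3 and $1-e^{-1}$.
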